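\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Rmk}[Def]{Remark}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Asm}[Def]{Assumption}
\newtheorem*{Thm*}{Theorem}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\wK}{\widetilde K}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}

\title{Spreading and Clustering in Discounted Mean Field Games\\ and Langevin Dynamics with Logarithmic Interactions}
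\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study a potential mean field game on $\R^n$, $n\ge2$, with quadratic control cost, idiosyncratic volatility $\sigma>0$ and a fixed discount rate $\beta>0$. The pair interaction is even, behaves like $\kappa\log|x|$ at infinity, and has at most a logarithmic singularity. It need not be monotone or small. From every bounded initial density with finite variance there exist equilibria with uniformly bounded densities. If $\kappa\ne\kappa_c:=n\beta\sigma^2$, each of them either converges in total variation to a self-similar solution of the logarithmic mean field Langevin equation, or approaches the set of stationary equilibria up to translations. The first alternative always holds for $\kappa\le\kappa_c/2$, the second for $\kappa>\kappa_c$, and both thresholds are sharp. Bounded solutions of the Langevin equation obey the same dichotomy, with the same thresholds and the same profile. In particular, the planar Keller--Segel game has critical mass $8\pi$, with stationary clusters in place of blow-up.
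\end{abstract}

\section{Introduction}

A mean field game (MFG), in the sense of Lasry \& Lions \cite{LL} and Huang, Malham\'e \& Caines \cite{HMC}, describes a large population of agents who plan ahead. A mean field Langevin equation describes particles that only react to the present force. H\"ofer \& Soner \cite{HS} attach one model of each kind to a potential $F$ and suggest that the two behave alike. They observe that the planner's optimal state solves the Langevin equation of the planner's value function, when that function is smooth, and they point to the parallel phase transitions of the Kuramoto models. This leaves open how the game relates to the Langevin equation of $F$ itself, and what becomes of equilibria that do not solve the planner's problem.

We answer both questions at large times, for pair potentials on the whole space with logarithmic or short-range tails. The discount rate is arbitrary and stays fixed.

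\subsection{The Game, the Langevin Equation and Main Results}

Let $n\ge2$ and $\sigma,\beta>0$. For an even kernel $K$, set
$$
F(\rho)=\frac12\iint K(x-y)\,\rho(\d x)\,\rho(\d y),\qquad \delta_\mu F(\rho)=K*\rho .
$$
Given a flow of distributions $(m_t)_{t\ge0}$, a typical agent minimizes
\begin{equation}\label{eq:game}
\E\int_0^\infty e^{-\beta t}\Bigl(\frac12|\alpha_t|^2+(K*m_t)(X_t)\Bigr)\d t,
\qquad \d X_t=\alpha_t\,\d t+\sigma\,\d W_t,\quad X_0\sim m_0 .
\end{equation}
The flow is an \emph{equilibrium} if the optimal state has law $m_t$ for every $t$. We compare equilibria with the \emph{mean field Langevin equation} of $F/\beta$,
\begin{equation}\label{eq:langevin}
\d X_t=-\beta^{-1}(\nabla K*m_t)(X_t)\,\d t+\sigma\,\d W_t,\qquad X_t\sim m_t .
\end{equation}
The kernel behaves like $\kappa\log|x|$ at infinity, for some $\kappa\in\R$, and may have a logarithmic singularity at the origin. At intermediate distances it is an arbitrary smooth even function. Put $\kappa_c:=n\beta\sigma^2$. For $\kappa<\kappa_c$, equation \eqref{eq:langevin} with the kernel $\kappa\log|x|$ has a self-similar solution $p_t(x)=t^{-n/2}p(x/\sqrt t)$.

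\begin{Thm*}
Let $K$ satisfy Assumption \ref{asm:K} with $\kappa\neq\kappa_c$. Let $m$ be an equilibrium or a solution of \eqref{eq:langevin}, with finite initial variance and uniformly bounded densities. Then either $\|m_t-p_t\|_1\to0$, or $m_t$ approaches the set of stationary states of its model in $L^1$, up to translations. The first alternative holds if $\kappa\le\kappa_c/2$, and the second if $\kappa>\kappa_c$. For each $\kappa\in(\kappa_c/2,\kappa_c)$, both occur for suitable kernels and initial densities.
\end{Thm*}

See Theorem \ref{thm:main} and Proposition \ref{pro:core} for the full statements. In the first alternative, the rescaled trajectory of an agent also converges in law to the self-similar Langevin process. Equilibria with bounded densities always exist (Theorem \ref{thm:exist}), even when \eqref{eq:langevin} blows up.

The proof compares two critical masses. When $\kappa>0$, a stationary cluster must contain more than the fraction $\kappa_c/(2\kappa)$ of the population, since otherwise its tail is not integrable. On the other hand, any cluster containing more than the fraction $\kappa_c/\kappa-1$ bounds the free energy from below and confines the remaining agents. The first condition implies the second. Hence, if the energy tends to $-\infty$, there is no cluster at most times. A superlinear differential inequality then turns this weak information into a uniform entropy bound at the diffusive scale.

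\subsection{Context and Earlier Results}

Bardi \& Cardaliaguet \cite{BC} derive aggregation equations from MFGs with regular couplings, on bounded time intervals, as the discount rate tends to infinity. For minimizers, a limit of this type is the weighted energy-dissipation principle, see \cite{RSSS}. At a fixed discount rate the two models need not share a threshold. For the Kuramoto interaction on the circle, the game has the critical parameter $\beta\sigma^2+\sigma^4/2$ \cite{CCS}, while \eqref{eq:langevin} has $\beta\sigma^2$.

The closest work on games is by H\"ofer \cite{H}. He finds a Lyapunov functional for discounted potential MFGs on the torus and deduces that all limit points of an equilibrium are stationary. We use his functional. On the whole space it can be unbounded below and mass can escape, which is where the main work lies. Stationary aggregating games on $\R^n$ are studied in \cite{BeC,CC}. Munoz \cite{M} proves self-similar asymptotics for monotone first-order games without discounting.

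For the planar Keller--Segel equation, the critical mass and the subcritical self-similar asymptotics are established in \cite{BDP,BKLN}. The critical mass for the logarithmic kernel in other dimensions is found in \cite{CPS}, and the related threshold for ground states in \cite{CDP}. For bounded kernels with suitable decay, \cite{CGYZ} proves convergence to the heat kernel. From this literature we borrow the use of the logarithmic Hardy--Littlewood--Sobolev inequality, and the absorption of the interaction force by the Fisher information. We are not aware of an earlier proof of the dichotomy above even for \eqref{eq:langevin}.

\medskip
Sections \ref{sec:setting} and \ref{sec:main} give the setting and the results. Existence is proved in Section \ref{sec:exist} and the dichotomy in Section \ref{sec:proof}. Section \ref{sec:examples} contains two examples, and Section \ref{sec:profile} proves the uniqueness of the profile $p$. Standard regularity facts are collected in Appendix \ref{app}.

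\section{Notation and Setting}\label{sec:setting}

We set
$$
\nu:=\frac{\sigma^2}2,\qquad \kappa_c=2n\beta\nu,\qquad a:=\frac{\kappa_c-\kappa}2,\qquad \gamma:=\frac{\kappa}{\beta\nu},\qquad \ell(x):=\log(1+|x|).
$$
Thus $\kappa_c/2$ and $\kappa_c$ correspond to $\gamma=n$ and $\gamma=2n$. Note that $|\ell(x-y)-\ell(y)|\le\ell(x)$. Let $\sD$ be the set of bounded probability densities on $\R^n$ with finite second moment, and let $\cW_2$ be the Wasserstein distance. For a density $\rho$, write
$$
H(\rho)=\int\rho\log\rho,\quad I(\rho)=\int\frac{|\nabla\rho|^2}{\rho},\quad M(\rho)=\int|x|^2\rho,\quad \langle\psi\rangle_\rho=\iint\psi(x-y)\rho(x)\rho(y)\,\d x\,\d y .
$$
The positive constants $c,C$ may change from line to line and never depend on time.

\subsection{The Interaction}

\begin{Asm}\label{asm:K}
The dimension is $n\ge2$. The kernel $K$ is even and smooth on $\R^n\setminus\{0\}$, and $|D^jK(x)|\le C_j|x|^{-j}$ for all $j\ge1$. There are $\kappa\in\R$ and $\delta\in(0,1)$ such that $\wK:=K-\kappa\log|\cdot|$ satisfies $|\nabla\wK(x)|\le C|x|^{-1-\delta}$.
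\end{Asm}

This assumption is in force throughout. It gives a decomposition $K=K_1+K_2$, where $K_1$ has compact support, $|K_1|+|\nabla K_1|\le C/|x|$, and $K_2$ is smooth with bounded derivatives of every positive order. Also,
\begin{equation}\label{eq:Kclose}
|\wK(x)|+|K(x)-\kappa\ell(x)|\le C(1+|x|^{-1}).
\end{equation}
We use three free energies,
$$
\cF(\rho)=\beta\nu H(\rho)+\tfrac12\langle K\rangle_\rho,\quad
\cF_0(\rho)=\beta\nu H(\rho)+\tfrac\kappa2\langle\log|\cdot|\rangle_\rho,\quad
\cF_1(\rho)=\beta\nu H(\rho)+\tfrac\kappa2\langle\ell\rangle_\rho .
$$

\subsection{Functional Inequalities}

For $g\ge0$, a probability density $\rho$, and $0<s<2$,
\begin{align}
\int|x-y|^{-s}g(y)\,\d y&\le C\|g\|_\infty^{s/n}\|g\|_1^{1-s/n},\label{eq:bath}\\
\int|x-y|^{-s}\rho(y)\,\d y&\le C\,I(\rho)^{s/2}.\label{eq:hardy}
\end{align}
The first follows by splitting the integral at a suitable radius. The second follows from the Sobolev embedding for $\sqrt\rho$ and scaling. The logarithmic Hardy--Littlewood--Sobolev inequality \cite{Be,CL} states that
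\begin{equation}\label{eq:HLS}
H(\rho)+n\langle\log|\cdot|\rangle_\rho\ge-C_n,\qquad \rho\in\sD .
\end{equation}
It remains true with $\ell$ in place of $\log|\cdot|$. Finally, we recall the elementary entropy bounds
\begin{equation}\label{eq:ent}
H(\rho)\ge-\frac n2\log M(\rho)-C,\quad H(\rho)\ge-(n+\eps)\int\ell\rho-C_\eps,\quad \int\rho\log^+\rho\le H(\rho)+M(\rho)+C .
\end{equation}

\subsection{The Problem of a Typical Agent}

A \emph{bounded flow} is a weakly continuous curve of probability densities with $m_0\in\sD$ and $\sup_{t\ge0}\|m_t\|_\infty<\infty$. We subtract a term that does not depend on the control, and replace $K*m_t$ in \eqref{eq:game} by $f(t,\cdot):=f(\cdot,m_t)$, where
$$
f(x,\rho):=\int\bigl[K(x-y)-K(y)\bigr]\rho(y)\,\d y .
$$
By \eqref{eq:bath}, $|\nabla f(t,\cdot)|\le C\|m_t\|_\infty^{1/n}$. Controls are progressively measurable and satisfy $\E\int_0^\infty e^{-\beta t}|\alpha_t|^2\d t<\infty$. The value function $u$ of the agent solves
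\begin{equation}\label{eq:HJB}
-\partial_tu+\beta u-\nu\Delta u+\tfrac12|\nabla u|^2=f,
\end{equation}
and $\nabla u$, $D^2u$ are bounded. The unique optimal control is $-Y$, where $Y_t=\nabla u(t,X_t)$ satisfies
\begin{equation}\label{eq:BSDE}
\d Y_t=\bigl(\beta Y_t-\nabla f(t,X_t)\bigr)\d t+\sigma D^2u(t,X_t)\,\d W_t,\qquad
Y_t=\E\Bigl[\int_t^\infty e^{-\beta(s-t)}\nabla f(s,X_s)\,\d s\,\Big|\,X_t\Bigr].
\end{equation}
These classical facts are recalled in Appendix \ref{app}.

\section{Main Result}\label{sec:main}

\subsection{Solutions and Stationary States}

\begin{Def}\label{def:sol}
{\rm A \emph{solution} is a bounded flow that is either an equilibrium of \eqref{eq:game} or the flow of laws of a solution to \eqref{eq:langevin}. From now on, equilibria are always understood to be bounded flows.}
\end{Def}

If $\nabla K$ is bounded and $m_0\in\sD$, the bound on the densities is no restriction: the drift is bounded in both models, and \eqref{eq:aronson} below applies. To treat the models together, we write $\d X_t=b(t,X_t)\,\d t+\sigma\,\d W_t$ and set
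$$
(b,w):=(-\nabla u,\nabla u)\ \text{ in the game},\qquad (b,w):=(-\nabla f/\beta,\,0)\ \text{ in the Langevin equation}.
$$
A \emph{stationary state} is a bounded probability density $\rho$ proportional to $e^{-\bar u/\nu}$. In the game, $\bar u$ is the value function for the time-independent cost $f(\cdot,\rho)$. In the Langevin equation, $\bar u=f(\cdot,\rho)/\beta$. In both cases $\rho$ is invariant for the dynamics that it induces. Its second moment may be infinite.

\subsection{The Self-Similar Langevin Process}

A \emph{profile} is a density $p\in\sD$ such that, for some constant $Z>0$,
\begin{equation}\label{eq:profile}
p(x)=\frac1Z\exp\Bigl(-\frac{|x|^2}{4\nu}-\gamma\int\log|x-y|\,p(y)\,\d y\Bigr).
\end{equation}

\begin{Prop}\label{pro:profile}
For $n\ge2$ and $\kappa<\kappa_c$ there is exactly one profile.
\end{Prop}

Put $p_t(x)=t^{-n/2}p(x/\sqrt t)$ and $\bar b(t,\cdot)=-(\kappa/\beta)\nabla\log|\cdot|*p_t$. Then $|\bar b|\le Ct^{-1/2}$ and $\bar b-\nu\nabla\log p_t=x/(2t)$. Hence $p_t$ solves the Fokker--Planck equation of
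\begin{equation}\label{eq:limit}
\d\bar X_t=\bar b(t,\bar X_t)\,\d t+\sigma\,\d W_t,\qquad \bar X_0=0,\qquad \bar X_t\sim p_t\quad(t>0).
\end{equation}
This is \eqref{eq:langevin} for the kernel $\kappa\log|x|$. The conditions \eqref{eq:limit} determine the law of $\bar X$, because the drift is bounded on every interval $[\eps,\infty)$.

\begin{Def}
{\rm A solution \emph{spreads} if $\kappa<\kappa_c$ and $\|m_t-p_t\|_1\to0$ as $t\to\infty$. It \emph{clusters} if there are points $z_t\in\R^n$ such that every sequence $t_k\to\infty$ has a subsequence along which $m_{t_k}(\cdot+z_{t_k})$ converges in $L^1$ to a stationary state.}
\end{Def}

\subsection{Statement of the Results}

\begin{Thm}\label{thm:exist}
Under Assumption \ref{asm:K}, there is an equilibrium starting from any $m_0\in\sD$. The densities of all such equilibria are bounded by one constant, which depends only on $n,\sigma,\beta,K$ and $\|m_0\|_\infty$.
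\end{Thm}

\begin{Thm}\label{thm:main}
Suppose that Assumption \ref{asm:K} holds, and let $m$ be a solution in the sense of Definition \ref{def:sol}.
\begin{enumerate}[(i)]
\item If $\kappa\ne\kappa_c$, then $m$ either spreads or clusters.
\item It spreads if $\kappa\le\kappa_c/2$. It also spreads if $\kappa<\kappa_c$ and $x\cdot\nabla K(x)\le\kappa_c$ for all $x\neq0$. It clusters if $\kappa>\kappa_c$.
\item If $m$ spreads, then $M(m_t)/t\to(\kappa_c-\kappa)/\beta$, and $(\lambda^{-1/2}X_{\lambda t})_{t\ge0}$ converges in law to $\bar X$ as $\lambda\to\infty$. Otherwise $M(m_t)=o(t)$.
\item If $\kappa=\kappa_c$, $x\cdot\nabla K(x)\le\kappa_c$ for all $x\ne0$, and $m$ is an equilibrium, then $\|m_t\|_\infty\to0$ and $M(m_t)\ge c\sqrt t$.
\end{enumerate}
\end{Thm}

In the first two cases of (ii), any equilibrium $m$ and any Langevin solution $m'$ therefore satisfy $\|m_t-m'_t\|_1\to0$, whatever their initial densities in $\sD$.

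\begin{Rmk}
{\rm We do not obtain a rate of convergence, nor convergence of a clustering solution to a single stationary state. The stationary states of the two models are in general different. In (iv), the exact growth of the second moment remains open.}
\end{Rmk}

\section{Proof of Theorem \ref{thm:exist}}\label{sec:exist}

The point is that the optimal drift grows more slowly than the force when the population concentrates.

\begin{Lem}\label{lem:bound}
There is $C_*=C_*(n,\sigma,\beta,K)$ with the following property. If a bounded flow satisfies $\|m_t\|_\infty\le A$ for all $t$, with $A\ge1$, then $|\nabla u|\le C_*A^{2/(3n)}$, and the densities of the optimal state are bounded by $C_*(\|m_0\|_\infty+A^{2/3})$.
\end{Lem}

\begin{proof}
Put $L=A^{1/n}$. By \eqref{eq:bath} and the decomposition of $K$,
$$
|\nabla f|\le CL,\qquad |f(s,x)-f(s,y)|\le CL+C|x-y| .
$$
Start the optimal state at $(t,x)$ and let $e=\E\int_t^\infty e^{-\beta(s-t)}|Y_s|^2\d s$. Comparison with the zero control gives $e\le CL+C\sqrt e$, so $e\le CL$. By \eqref{eq:BSDE},
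$$
|\nabla u(t,x)|\le e^{-\beta(s-t)}\E|Y_s|+CL(s-t),\qquad s\ge t .
$$
Averaging over $s\in[t,t+h]$ with $h=L^{-1/3}$ yields $|\nabla u|\le\sqrt{e/h}+CLh\le CL^{2/3}$.

Now consider any drift bounded by $B\ge1$. After parabolic scaling, Aronson's estimate \cite{A} bounds the transition density over a time $r\le B^{-2}$ by $Cr^{-n/2}e^{-c|x-y|^2/r}$. Apply it from time $0$ if $t\le B^{-2}$, and from time $t-B^{-2}$ otherwise. The density of $X_t$ is then at most
\begin{equation}\label{eq:aronson}
C(\|m_0\|_\infty+B^n),
\end{equation}
which proves the second claim.
\end{proof}

Choose $A_*\ge\max(1,\|m_0\|_\infty)$ such that $C_*(\|m_0\|_\infty+A^{2/3})<A$ for all $A\ge A_*$. By the lemma, every equilibrium is bounded by $A_*$. Consider the flows that start from $m_0$ and satisfy
$$
\|m_t\|_\infty\le A_*,\qquad \cW_2(m_s,m_t)\le C_*A_*^{2/(3n)}|t-s|+\sigma\sqrt{n|t-s|}.
$$
They form a non-empty convex set, compact for locally uniform convergence in the $1$-Wasserstein distance. By the lemma, the map that sends a flow to the laws of the optimal state preserves this set. If $m^k\to m$ in the set, then $f^k\to f$ pointwise with a common Lipschitz constant. By Appendix \ref{app}, $\nabla u^k\to\nabla u$ pointwise with a common Lipschitz constant, so the optimal states converge. The Schauder--Tychonoff theorem gives a fixed point. \hfill$\Box$

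\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We fix a solution $m$. For $t\ge1$, the functions $m$, $\nabla f$ and $w$ are bounded together with their derivatives. This and the integrations by parts below are justified in Appendix \ref{app}.

\subsection{Preliminaries}

Write $M(t)=M(m_t)$ and $I(t)=I(m_t)$, and set
$$
v:=b-\nu\nabla\log m,\qquad Q(t):=\int|v|^2m_t,\qquad \cL(t):=\cF(m_t)-\int\Bigl(\frac12|w|^2-\nu\dv w\Bigr)m_t .
$$
Then $\partial_tm+\dv(mv)=0$, so $\cW_2(m_s,m_t)\le\int_s^t\sqrt Q$. In the game,
\begin{equation}\label{eq:Lgame}
\cL=\cF(m_t)+\tfrac12\nu^2I-\tfrac12Q
\end{equation}
is the functional of \cite{H}, where the first identity below is proved on the torus.

\begin{Lem}\label{lem:identities}
For $t>0$ we have $\dot\cL=-\beta Q$. Moreover, for every smooth vector field $\xi(t,x)$ with bounded first and second derivatives,
\begin{equation}\label{eq:momentum}
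\begin{split}
\beta\int(\xi\cdot v-\nu\dv\xi)\,m&+\frac12\iint(\xi(x)-\xi(y))\cdot\nabla K(x-y)\,m(x)m(y)\\
&=-\frac{\d}{\d t}\int\xi\cdot w\,m+\int\bigl[\partial_t\xi-\nu\Delta\xi+D\xi\,(w+2v)\bigr]\cdot w\,m .
\end{split}
\end{equation}
\end{Lem}

\begin{proof}
We have $\frac{\d}{\d t}F(m_t)=\int\nabla f\cdot v\,m$ and $\frac{\d}{\d t}H(m_t)=\int\nabla\log m\cdot v\,m$. Since $\nabla K$ is odd, the left side of \eqref{eq:momentum} equals $\int\xi\cdot(\beta b+\nabla f)\,m$. This proves both claims for the Langevin equation.

In the game, let $h=\frac12|w|^2-\nu\dv w$. By \eqref{eq:HJB}, $\partial_tw=\nabla h+\beta w-\nabla f$. An integration by parts gives $\int\partial_th\,m=-\int\partial_tw\cdot v\,m$. Therefore,
$$
\frac{\d}{\d t}\int h\,m=\int(\nabla h-\partial_tw)\cdot v\,m=\int(\nabla f-\beta w)\cdot v\,m ,
$$
and $\dot\cL=\beta\int(w+\nu\nabla\log m)\cdot v\,m=-\beta Q$. Next, It\^o's formula and \eqref{eq:BSDE} give
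$$
\frac{\d}{\d t}\int\xi\cdot w\,m=\int\Bigl[\xi\cdot(\beta w-\nabla f)+(\partial_t\xi+\nu\Delta\xi-D\xi\,w)\cdot w+2\nu D\xi:Dw\Bigr]m .
$$
Integrate the last term by parts and use $\nu\nabla\log m=-w-v$ to obtain \eqref{eq:momentum}.
\end{proof}

We record some consequences, for $t\ge1$. By \eqref{eq:Kclose} and \eqref{eq:bath},
\begin{equation}\label{eq:close}
|\cL(t)-\cF_0(m_t)|+|\cL(t)-\cF_1(m_t)|\le C .
\end{equation}
The density and the drift are bounded, so $c\le M(t)\le Ct^2$. With \eqref{eq:ent}, this gives
\begin{equation}\label{eq:log}
|\cL(t)|+\int_1^tQ\le C\log(1+t).
\end{equation}
The error terms will be measured by
$$
P(t):=\bigl\langle|\cdot|^{-1}+|\cdot|^{-\delta}\bigr\rangle_{m_t},\qquad E(t):=\int|\nabla f|^2m_t,\qquad U(t):=\int|b|^2m_t .
$$
Set $\cT g(t):=g(t)+\int_t^\infty e^{-\beta(s-t)}g(s)\,\d s$. From \eqref{eq:bath}, \eqref{eq:BSDE} and the boundedness of $\nabla f$,
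\begin{equation}\label{eq:errors}
P\le C\|m_t\|_\infty^{\delta/n},\qquad E\le CP,\qquad U\le C\,\cT E .
\end{equation}
Finally, let $N:=M+\frac2\beta\int x\cdot w\,m$, so that $|N-M|\le C\sqrt M$. The choice $\xi=x$ in \eqref{eq:momentum} yields
\begin{equation}\label{eq:virial}
\beta\dot N=2a-\langle x\cdot\nabla\wK\rangle_{m_t}+2\int(w+2v)\cdot w\,m,\qquad\text{hence}\qquad |\beta\dot N-2a|\le C(Q+\cT P).
\end{equation}
In the game, the last integral equals $\nu^2I-Q$.

\subsection{Clusters}

\begin{Lem}\label{lem:stationary}
Every stationary state $\rho$ satisfies $\langle x\cdot\nabla K\rangle_\rho=\kappa_c+2\int|w|^2\rho$. If $\kappa<\kappa_c$, there is $c_0>0$ such that $\|\rho\|_\infty\ge c_0$ for all stationary states.
\end{Lem}

\begin{proof}
For compactly supported $\xi$, identity \eqref{eq:momentum} holds for the constant flow $\rho$, with $v=0$. Take $\xi(x)=x\,\chi(x/R)$, where $\chi$ is a smooth cutoff equal to one near the origin. As $R\to\infty$, dominated convergence gives the first claim. It implies $2a\le\langle x\cdot\nabla\wK\rangle_\rho\le C\|\rho\|_\infty^{\delta/n}$.
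\end{proof}

The next lemma says that a sufficiently heavy cluster confines the whole population.

\begin{Lem}\label{lem:coercive}
Let $\mu\in(0,1)$ satisfy $\gamma(1+\mu)>2n$. There are $c,C>0$, depending only on $n,\beta\nu,\gamma,\mu$, such that every $\rho\in\sD$ with mass at least $\mu$ in a ball $B(z,R)$ satisfies
$$
\cF_1(\rho)\ge c\int\ell(x-z)\rho(x)\,\d x-C\log(2+R).
$$
\end{Lem}

\begin{proof}
We may take $z=0$. Write $\rho=\mu\rho'+\lambda\rho''$, where $\lambda=1-\mu$, both densities are in $\sD$, and $\rho'$ is supported in $B(0,R)$. Then
$$
H(\rho)\ge\lambda H(\rho'')-\mu\log|B(0,R)|-\log2,\qquad
\langle\ell\rangle_\rho\ge2\mu\lambda\Bigl(\int\ell\rho''-\ell(R)\Bigr)+\lambda^2\langle\ell\rangle_{\rho''}.
$$
Consequently,
$$
\frac{\cF_1(\rho)}{\beta\nu\lambda}\ge H(\rho'')+\frac{\gamma\lambda}2\langle\ell\rangle_{\rho''}+\gamma\mu\int\ell\rho''-C\log(2+R).
$$
Let $\theta=\min\{1,\gamma\lambda/(2n)\}$. We bound $\theta H(\rho'')$ by \eqref{eq:HLS}, and $(1-\theta)H(\rho'')$ by the second inequality in \eqref{eq:ent}. The right side is then at least
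$$
\bigl(\gamma\mu-(1-\theta)(n+\eps)\bigr)\int\ell\rho''-C_\eps\log(2+R).
$$
The hypothesis gives $\gamma\mu>(1-\theta)n$, so the coefficient is positive for small $\eps$. We conclude with $\int\ell\rho\le\int\ell\rho''+\ell(R)$.
\end{proof}

\begin{Lem}\label{lem:compact}
Suppose that $t_k\to\infty$, that $\int_{t_k}^{t_k+T}Q\to0$ for every $T>0$, and that $\inf_km(t_k,z_k)>0$ for some points $z_k$. Then $\kappa>\kappa_c/2$, the function $\cL$ is bounded below, and a subsequence of $m_{t_k}(\cdot+z_k)$ converges in $L^1$ to a stationary state.
\end{Lem}

\begin{proof}
Let $m^k,b^k$ be the translates of $m,b$ by $(t_k,z_k)$. Along a subsequence they converge locally uniformly on $[0,\infty)\times\R^n$, with their spatial derivatives, to limits $\rho,b^\infty$. Since $\int|v|m_t\le\sqrt{Q(t)}$, we have $\nu\nabla\rho=b^\infty\rho$ and $\partial_t\rho=0$. As $\rho(0)>0$ and $b^\infty$ is bounded, $\rho$ is positive. Let $\mu\in(0,1]$ be its mass.

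The field $\nabla K$ is locally integrable and vanishes at infinity, so $f(\cdot,m^k_t)\to f(\cdot,\rho)$ pointwise for every $t\ge0$. In the game, the stability statement of Appendix \ref{app} gives $b^\infty=-\nabla\bar u$, where $\bar u$ is the value function for $f(\cdot,\rho)$. In the Langevin equation the same holds with $\bar u=f(\cdot,\rho)/\beta$. Thus $\rho$ is proportional to $e^{-\bar u/\nu}$.

By \eqref{eq:Kclose}, $f(\cdot,\rho)-\kappa g$ is bounded, where $g(x)=\int[\ell(x-y)-\ell(y)]\rho(y)\,\d y$. We have $g\le\mu\ell$, and $g/\ell\to\mu$ at infinity by dominated convergence. Hence $f(\cdot,\rho)\le\kappa^+\mu\ell+C$. The same bound holds for $\beta\bar u$; in the game this follows by using the zero control. We obtain
$$
\rho(x)\ge c\,(1+|x|)^{-\gamma^+\mu}.
$$
Since $\rho$ is integrable, $\gamma\mu>n$. In particular $\gamma>n$ and $\gamma(1+\mu)>2n$.

Choose $\mu'\in(0,\mu)$ with $\gamma(1+\mu')>2n$, and $R$ with $\int_{B(0,R)}\rho>\mu'$. For large $k$, Lemma \ref{lem:coercive} and \eqref{eq:close} give
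$$
\cL(1)\ge\cL(t_k)\ge c\int\ell\,m^k_0-C .
$$
So the non-increasing function $\cL$ is bounded below, and $(m_0^k)$ is tight. Therefore $\mu=1$, and Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

\begin{Prop}\label{pro:cluster}
If $\kappa\ge\kappa_c$, then $\cL$ is bounded below. Whenever $\cL$ is bounded below, $M(t)=o(t)$. If in addition $\kappa\ne\kappa_c$, then $m$ clusters and $\kappa>\kappa_c/2$.
\end{Prop}

\begin{proof}
For $\kappa\ge\kappa_c$, \eqref{eq:HLS} and \eqref{eq:close} imply
\begin{equation}\label{eq:super}
\cL(t)\ge|a|\,\langle\ell\rangle_{m_t}-C\ge-C .
\end{equation}
Now let $\cL$ be bounded below, so that $\int_1^\infty Q<\infty$. For $1\le s\le t$ we have $\sqrt{M(t)}\le\sqrt{M(s)}+(t\int_s^\infty Q)^{1/2}$. Hence $M(t)=o(t)$.

By Lemma \ref{lem:compact}, it remains to show that $\liminf_{t\to\infty}\|m_t\|_\infty>0$ when $\kappa\ne\kappa_c$. If $\kappa>\kappa_c$, then \eqref{eq:super} bounds $\langle\ell\rangle_{m_t}$. So at every time some ball of a fixed radius carries half of the mass, and the claim follows.

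Let $\kappa<\kappa_c$. If $\|m_t\|_\infty\to0$, then \eqref{eq:errors} and \eqref{eq:virial} give $N(t)/t\to2a/\beta>0$, contradicting $M(t)=o(t)$. If the lower limit of $\|m_t\|_\infty$ is zero and the upper limit is not, continuity provides $\eps\in(0,c_0)$ and $t_k\to\infty$ with $\|m_{t_k}\|_\infty=\eps$. Lemma \ref{lem:compact} then produces a stationary state bounded by $\eps$, contradicting Lemma \ref{lem:stationary}.
\end{proof}

\subsection{Spreading}

We use the uniqueness of the profile, which is proved independently in Section \ref{sec:profile}.

\begin{Prop}\label{pro:spread}
If $\cL(t)\to-\infty$, then $\kappa<\kappa_c$, a profile exists, $m$ spreads, $M(t)/t\to2a/\beta$, and the rescaled state converges in law to $\bar X$.
\end{Prop}

\begin{proof}
Proposition \ref{pro:cluster} shows that $a>0$. Set $\hat m_t(x)=t^{n/2}m_t(\sqrt t\,x)$.

\medskip\noindent
\emph{Step 1. There is no cluster at most times.} Fix $\eps>0$. There is an integer $k$ such that
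$$
t\ge k,\quad \int_t^{t+k}Q\le\frac1k\quad\Longrightarrow\quad\|m_t\|_\infty\le\eps .
$$
Otherwise Lemma \ref{lem:compact} would apply, and $\cL$ would be bounded below. The set of $t\in[1,T]$ with $\int_t^{t+k}Q>1/k$ has measure at most $k^2\int_1^{T+k}Q$, which is $o(T)$ by \eqref{eq:log}. In view of \eqref{eq:errors},
\begin{equation}\label{eq:cesaro}
\int_1^TP=o(T).
\end{equation}
The same holds for $\cT P$, since $P$ is bounded. Now \eqref{eq:virial} gives $N(t)/t\to2a/\beta$, and so $M(t)/t\to2a/\beta$. In particular, $M(\hat m_t)$ is bounded for $t\ge1$.

\medskip\noindent
\emph{Step 2. An entropy bound at the diffusive scale.} For $t\ge2$, define
$$
S:=\cL+\frac a2\log t+\frac\beta{4t}(2M-N)+C_0,\qquad
\hat Q:=\int\Bigl|v-\frac x{2t}\Bigr|^2m_t=Q-\frac{\dot M}{2t}+\frac M{4t^2}.
$$
By scaling, $\cF_0(\hat m_t)=\cF_0(m_t)+\frac a2\log t$. Also $\cF_0(\hat m_t)\ge cH(\hat m_t)-C$. This follows from \eqref{eq:HLS} if $0\le\kappa<\kappa_c$, and from the second moment bound if $\kappa<0$. By \eqref{eq:close} and \eqref{eq:ent}, we can thus fix $C_0$ so that
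\begin{equation}\label{eq:Sent}
S\ge1,\qquad\int\hat m_t\log^+\hat m_t\le CS(t).
\end{equation}
A direct differentiation and \eqref{eq:virial} give
$$
\dot S+\beta\hat Q=\frac{2a-\beta\dot N}{4t}+\frac{\beta(N-M)}{4t^2}\le\frac Ct(Q+\cT P)+Ct^{-3/2}.
$$
By \eqref{eq:log}, $Q(t)/t$ is integrable at infinity. By Fubini's theorem and the boundedness of $P$, $\int_2^t\cT P(s)\,\d s/s\le C+C\int_2^tP(s)\,\d s/s$. Hence, for some constant $C_1$,
\begin{equation}\label{eq:G}
S(t)+\beta\int_2^t\hat Q\le G(t):=C_1+C_1\int_2^tP(s)\,\frac{\d s}s,
\end{equation}
and $G(t)=o(\log t)$ by \eqref{eq:cesaro}.

We claim that $G$ is bounded. Split $m_t=m'+m''$, where $m'$ is the restriction of $m_t$ to $\{m_t>t^{-n/4}\}$. By \eqref{eq:Sent}, its mass $\mu$ is at most $CS(t)/\log t$. Let $s\in\{\delta,1\}$. Since $s/n\le1/2$, \eqref{eq:bath} gives $|\cdot|^{-s}*m'\le C\mu^{1/2}$ and $|\cdot|^{-s}*m''\le Ct^{-\delta/4}$. Therefore,
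\begin{equation}\label{eq:Pbound}
P(t)\le C\mu^{3/2}+Ct^{-\delta/4}\le C\Bigl(\frac{G(t)}{\log t}\Bigr)^{3/2},
\end{equation}
where we used $G\ge S\ge1$. Since $\dot G=C_1P/t$, we may integrate the resulting inequality for $G^{-1/2}$:
$$
G(t)^{-1/2}\ge G(t_0)^{-1/2}-C(\log t_0)^{-1/2},\qquad t\ge t_0\ge2 .
$$
The constant does not depend on $t_0$. As $G(t_0)=o(\log t_0)$, the right side is positive for a large $t_0$. This proves the claim. From \eqref{eq:Sent}--\eqref{eq:Pbound} we conclude that
\begin{equation}\label{eq:key}
\sup_{t\ge2}\int\hat m_t\log^+\hat m_t<\infty,\qquad\int_2^\infty\hat Q<\infty,\qquad P(t)\to0 .
\end{equation}

\medskip\noindent
\emph{Step 3. Fisher information.} We show that, as $s\to\infty$ and uniformly in $t\ge s$,
\begin{equation}\label{eq:fisher}
\int_s^t(I+U)\le C\log(t/s)+o(1).
\end{equation}
Let $g$ be the restriction of $\hat m_t$ to $\{\hat m_t>L\}$. By \eqref{eq:key}, $\|g\|_1\le C/\log L$. The triangle inequality gives
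$$
\frac1{|x-y|\,|x-z|}\le\frac{\sqrt2}{|y-z|^{1/2}}\Bigl(\frac1{|x-y|^{3/2}}+\frac1{|x-z|^{3/2}}\Bigr).
$$
We use \eqref{eq:hardy} with the exponents $3/2$ and $1/2$ to obtain $\int(|\cdot|^{-1}*g)^2\hat m_t\le C\|g\|_1I(\hat m_t)$. Further, $|\cdot|^{-1}*(\hat m_t-g)\le CL^{1/n}$. Since $|\nabla K|\le C/|x|$ and $I(\hat m_t)=tI(t)$, a large choice of $L$ shows that for every $\eps>0$,
$$
E(t)\le\eps I(t)+C_\eps/t .
$$
By \eqref{eq:errors} and $E\le CP\to0$, we have $\int_s^tU\le C\int_s^tE+o(1)$. Finally, $\nu^2I\le2Q+2U$ and $Q\le2\hat Q+C/t$. Together these give
$$
\int_s^t(I+U)\le C\eps\int_s^tI+C_\eps\log(t/s)+o(1),
$$
and \eqref{eq:fisher} follows by taking $\eps$ small.

\medskip\noindent
\emph{Step 4. Identification of the limit.} The curve $\hat m$ moves with velocity $t^{-1/2}(v-x/(2t))$, evaluated in the original variables. Hence
$$
\cW_2(\hat m_s,\hat m_t)^2\le\log(t/s)\int_s^t\hat Q .
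$$
Let $t_k\to\infty$ be such that $\hat m_{t_k}$ converges weakly to a probability measure $p$. Then $\hat m_{s_k}\to p$ for all choices of $s_k\in[t_k,2t_k]$. By \eqref{eq:fisher}, we can choose $s_k$ with $I(\hat m_{s_k})$ bounded. By lower semicontinuity, $p$ is a density with $I(p)+M(p)<\infty$.

For $\zeta\in C_c^\infty(\R^n;\R^n)$, put
$$
\Lambda(\rho)=\beta\int\Bigl(\frac{x\cdot\zeta}2-\nu\dv\zeta\Bigr)\rho+\frac\kappa2\iint\frac{(\zeta(x)-\zeta(y))\cdot(x-y)}{|x-y|^2}\,\rho(x)\rho(y).
$$
We apply \eqref{eq:momentum} to $\xi(t,x)=\sqrt t\,\zeta(x/\sqrt t)$ and find
$$
\Lambda(\hat m_t)=-\frac{\d}{\d t}\int\xi\cdot w\,m_t+O\Bigl(\sqrt{t\hat Q}+P+Q+U+t^{-1/2}\Bigr).
$$
The integral on the right is $O(\sqrt t)$. By \eqref{eq:log}, \eqref{eq:key} and \eqref{eq:fisher}, the average of the right side over $[t_k,2t_k]$ tends to zero. The kernel in $\Lambda$ is bounded and continuous off the diagonal, which is null for $p\otimes p$. Thus $\Lambda(p)=0$.

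By \eqref{eq:hardy}, $\phi=\log|\cdot|*p$ is Lipschitz. So $\Lambda(p)=0$ for all $\zeta$ means that $\nabla p=-p\,\nabla(|x|^2/(4\nu)+\gamma\phi)$. It follows that $p$ satisfies \eqref{eq:profile} and is bounded. Hence $p$ is a profile. The family $(\hat m_t)_{t\ge1}$ is tight and the profile is unique, so $\hat m_t\to p$ weakly as $t\to\infty$.

\medskip\noindent
\emph{Step 5. Total variation.} Let $\Gamma_r$ be the density of $\sigma W_r$. Girsanov's theorem and Pinsker's inequality give
$$
\|m_t-m_s*\Gamma_{t-s}\|_1^2\le\sigma^{-2}\int_s^tU .
$$
Take $s=\theta t$ with $\theta\in(0,1)$, and rescale space by $\sqrt t$. By Step 4 and Scheff\'e's lemma, the rescaled convolution converges in $L^1$ to $p_\theta*\Gamma_{1-\theta}$. Thus \eqref{eq:fisher} yields
$$
\limsup_{t\to\infty}\|\hat m_t-p_\theta*\Gamma_{1-\theta}\|_1^2\le C\log(1/\theta).
$$
Letting $\theta\uparrow1$, we see that $m$ spreads.

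\medskip\noindent
\emph{Step 6. Trajectories.} In both models, by \eqref{eq:langevin} or \eqref{eq:BSDE},
\begin{equation}\label{eq:corrector}
\d\bigl(X_t+\beta^{-1}w(t,X_t)\bigr)=-\beta^{-1}\nabla f(t,X_t)\,\d t+\sigma\bigl(\mathrm{Id}+\beta^{-1}Dw(t,X_t)\bigr)\d W_t .
\end{equation}
Since $P\to0$ and $m_t$ is uniformly Lipschitz, $\|m_t\|_\infty\to0$. Hence $\nabla f$ and $w$ tend to zero uniformly in $x$. So does $Dw$, by interpolation. Using the bound on $\nabla\wK$, scaling, and \eqref{eq:hardy}, we get
\begin{align*}
\sqrt t\int|\beta^{-1}\nabla f+\bar b|\,m_t
&\le C\iint\frac{\hat m_t(x)\,|\hat m_t-p|(y)}{|x-y|}+Ct^{-\delta/2}\bigl\langle|\cdot|^{-1-\delta}\bigr\rangle_{\hat m_t}\\
&\le C\bigl(\|\hat m_t-p\|_1+t^{-\delta/2}\bigr)\bigl(1+tI(t)\bigr).
\end{align*}
By \eqref{eq:fisher} on dyadic intervals, $\int_1^Tt^{-1/2}(1+tI)\,\d t\le C\sqrt T$. Therefore $\E\int_1^T|\beta^{-1}\nabla f+\bar b|(t,X_t)\,\d t=o(\sqrt T)$.

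Set $X^\lambda_t=\lambda^{-1/2}X_{\lambda t}$ and $W^\lambda_t=\lambda^{-1/2}W_{\lambda t}$. From \eqref{eq:corrector} and the self-similarity of $\bar b$,
$$
X^\lambda_t=\int_0^t\bar b(s,X^\lambda_s)\,\d s+\sigma W^\lambda_t+o(1),
$$
where the error vanishes locally uniformly in probability. The drift $\bar b$ is continuous for $t>0$ and bounded by $Ct^{-1/2}$. So $(X^\lambda,W^\lambda)$ is tight, and every limit point solves the equation in \eqref{eq:limit}. Its marginals are $p_t$ by Step 4. This identifies the limit.
\end{proof}

\subsection{Completion of the Proof}

The function $\cL$ is non-increasing, so it is either bounded below or tends to $-\infty$. A solution cannot both spread and cluster. Hence (i) and (iii) follow from Propositions \ref{pro:cluster} and \ref{pro:spread}, as do the first and last assertions of (ii).

Suppose that $\kappa<\kappa_c$ and $x\cdot\nabla K\le\kappa_c$. This inequality is strict for large $|x|$, and stationary states are positive everywhere. By Lemma \ref{lem:stationary} there is no stationary state, so $m$ spreads. In particular, an equilibrium for $K=\kappa\log|\cdot|$ yields the existence part of Proposition \ref{pro:profile}.

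In the setting of (iv), $\int_1^\infty Q<\infty$ by Proposition \ref{pro:cluster}. A stationary state of the game has $w=-\nu\nabla\log\rho\not\equiv0$, so Lemma \ref{lem:stationary} shows that there is none. Then Lemma \ref{lem:compact} forces $\|m_t\|_\infty\to0$. Moreover, $a=0$, $x\cdot\nabla\wK\le0$, and $IM\ge n^2$ by the Cauchy--Schwarz inequality. So \eqref{eq:virial} gives
$$
\beta\dot N\ge\frac{2\nu^2n^2}M-2Q .
$$
In particular, $N(s)\le N(t)+C$ for $1\le s\le t$. Since $|N-M|\le C\sqrt M$ and $M\ge c$, we deduce that $M(s)\le CM(t)$. Integrating the last display over $[1,t]$ now gives $CM(t)\ge(t-1)/M(t)$. \hfill$\Box$

\section{Examples}\label{sec:examples}

\subsection{The Keller--Segel Game}

Let $n=2$, $\beta=\nu=1$ and $K(x)=\frac\chi{2\pi}\log|x|$ with $\chi>0$. If $m$ solves the Fokker--Planck equation of \eqref{eq:langevin}, then $\chi m$ solves the parabolic-elliptic Keller--Segel system with mass $\chi$. Here $\kappa=\chi/(2\pi)$ and $\kappa_c=4$.

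\begin{Cor}
For every $\chi>0$ and $m_0\in\sD$, the Keller--Segel game has an equilibrium with uniformly bounded densities. Every such equilibrium spreads if $\chi<8\pi$ and clusters if $\chi>8\pi$. If $\chi=8\pi$, it satisfies $\|m_t\|_\infty\to0$ and $c\sqrt t\le M(m_t)=o(t)$.
\end{Cor}

Below $8\pi$, the game thus has the same asymptotics as the Keller--Segel system \cite{BDP}. From $8\pi$ on, they differ. With a finite second moment, the system concentrates in infinite time at $8\pi$ \cite{BCM}, and it blows up in finite time above $8\pi$ \cite{BDP}. The game disperses slowly in the first case and clusters in the second. By Lemma \ref{lem:stationary}, its stationary states satisfy $I(\rho)=(\chi-8\pi)/(4\pi)$.

\subsection{A Logarithmic Tail with a Deep Core}

The following family shows that neither threshold in Theorem \ref{thm:main} can be improved.

\begin{Prop}\label{pro:core}
Let $\kappa_c/2<\kappa<\kappa_c$ and $K(x)=\frac\kappa2\log(1+|x|^2)-Le^{-|x|^2}$. If $L=0$, every solution spreads. There is a Gaussian density $m_0$ such that, for all sufficiently large $L$, every solution starting from $m_0$ clusters.
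\end{Prop}

\begin{proof}
The first claim follows from Theorem \ref{thm:main}(ii). For the second, put $q(t)=\langle e^{-|\cdot|^2}\rangle_{m_t}$. Since $\gamma>n$, we can fix $0<\mu<q_1<1$ with $\gamma(1+\mu)>2n$, and a narrow Gaussian $m_0$ with $q(0)>q_1$. The constants in the displays below do not depend on $L$.

The kernel is smooth, so $\dv b$ is bounded up to time zero and $\limsup_{t\downarrow0}H(m_t)\le H(m_0)$. The other terms in the definition of $\cL$ are continuous at zero. Thus $\cL$ is non-increasing on $[0,\infty)$. By \eqref{eq:Lgame} in the game, and directly in the Langevin equation,
\begin{equation}\label{eq:initial}
\cL(t)\le\cF(m_0)+\tfrac12\nu^2I(m_0)\le-\tfrac L2q(0)+C .
\end{equation}

Suppose that $m$ spreads. Then $q(t)\to0$, so there is a last time $\tau>0$ with $q(\tau)=q_1$. Some $z$ satisfies $\int e^{-|x-z|^2}m_\tau\ge q_1$. Hence $m_\tau$ has mass at least $\mu+\eta$ in $B(z,R)$, where $\eta=(q_1-\mu)/2$ and $e^{-R^2}=\eta$. For $s\ge\tau$, let $d_s=\int_\tau^s\sqrt Q\ge\cW_2(m_\tau,m_s)$. By Markov's inequality, $m_s$ has mass at least $\mu$ in $B(z,R+d_s/\eta)$. Lemma \ref{lem:coercive} and $q(s)\le q_1$ give
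$$
\cF(m_s)\ge-\tfrac L2q_1-C-Cd_s .
$$
In both models, $\beta\cL-\dot\cL\ge\beta(\cF(m_t)+\frac12Q)$. We integrate this inequality, using \eqref{eq:log} at infinity, and obtain
$$
\cL(\tau)\ge-\tfrac L2q_1-C+\int_\tau^\infty e^{-\beta(s-\tau)}\Bigl(\frac\beta2Q-C\sqrt Q\Bigr)\d s\ge-\tfrac L2q_1-C .
$$
For large $L$ this contradicts \eqref{eq:initial}. By Theorem \ref{thm:main}(i), $m$ clusters.
\end{proof}

\section{Uniqueness of the Profile}\label{sec:profile}

We prove that \eqref{eq:profile} has at most one solution in $\sD$. For a profile $p$, the function $\phi=\log|\cdot|*p$ grows at most logarithmically, and its gradient is bounded and uniformly continuous. In particular, $p$ is positive and $C^1$, with Gaussian tails.

Suppose first that $\gamma\le0$. For two profiles $p,\tilde p$, put $g=p-\tilde p$. Then
$$
0\le\int g\,(\log p-\log\tilde p)=-\gamma\iint\log|x-y|\,g(x)g(y)\le0 .
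$$
The last inequality holds because $\int g=0$ and $-\log|x|^2=\int_0^\infty(e^{-s|x|^2}-e^{-s})\,\d s/s$. Hence $p=\tilde p$.

From now on $\gamma>0$. We use moving planes in integral form \cite{CLO}, followed by displacement convexity \cite{Mc} in the variable $\log|x|$. For $n=2$, radial uniqueness is known \cite{BKLN}, and a transport proof is given by Calvez \& Carrillo \cite{CaCa}. The additional ingredient for $n\ge3$ is Lemma \ref{lem:k}.

\subsection{Radial Symmetry}

Fix a unit vector $e$ and $\lambda>0$, and let $x^\lambda$ be the reflection of $x$ in the plane $\{x\cdot e=\lambda\}$. Define
$$
h(\lambda)=\sup_{x\cdot e>\lambda}\ \gamma\,\frac{\phi(x^\lambda)-\phi(x)}{|x-x^\lambda|}.
$$
Each quotient is an average of $-\gamma\,\partial_e\phi$ over a segment centered on the plane. So $h$ is bounded and continuous. By \eqref{eq:profile},
$$
\log p(x)-\log p(x^\lambda)\le|x-x^\lambda|\Bigl(h(\lambda)-\frac\lambda{2\nu}\Bigr),\qquad x\cdot e>\lambda .
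$$
If $h(\lambda)\le\lambda/(2\nu)$, then $p(y)\le p(y^\lambda)$ on this half-space. Consequently,
$$
\phi(x^\lambda)-\phi(x)=\int_{y\cdot e>\lambda}\log\frac{|x^\lambda-y|}{|x-y|}\,\bigl(p(y)-p(y^\lambda)\bigr)\d y\le0
$$
there, so $h(\lambda)\le0$. The continuous function $h(\lambda)-\lambda/(2\nu)$ therefore has no zero in $(0,\infty)$. It is negative for large $\lambda$, hence for all $\lambda>0$. Letting $\lambda\downarrow0$ gives $p(x)\le p(x^0)$ for $x\cdot e>0$. As $e$ is arbitrary, $p$ is radial.

\subsection{Radial Profiles}

Let $\d\omega$ be the uniform probability on the unit sphere. Set $k(0)=0$ and
$$
k(\log r):=\frac12\int\frac{r^2-1}{|re-\omega|^2}\,\d\omega,\qquad r>0,\ r\ne1 .
$$

\begin{Lem}\label{lem:k}
For $n\ge2$, the function $k$ is odd, bounded and non-decreasing.
\end{Lem}

\begin{proof}
The integrand changes sign under $r\mapsto1/r$, so $k$ is odd. For $r<1$, substitute $r=\tanh(\tau/2)$ and $\cos\theta=\tanh\xi$ to get
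$$
-k(\log r)=c_n\int_0^\pi\frac{(1-r^2)\sin^{n-2}\theta}{1-2r\cos\theta+r^2}\,\d\theta=c_n\int_\R\sech(\xi-\tau)\,\sech^{n-2}\xi\,\d\xi .
$$
Both factors of this convolution are positive, even, and non-increasing on $[0,\infty)$. Hence the convolution is positive, bounded, and non-increasing in $\tau\ge0$.
\end{proof}

Let $q$ be the density of $\log|X|$ when $X$ has density $p$. It is a constant multiple of $e^{ny}p(e^ye)$. We differentiate \eqref{eq:profile} radially and use $2x\cdot(x-x')=|x-x'|^2+|x|^2-|x'|^2$. This gives
$$
(\log q)'(y)=n-\frac\gamma2-\frac{e^{2y}}{2\nu}-\gamma\,(k*q)(y).
$$
Let $y:(0,1)\to\R$ be the quantile function of $q$, and put $j=q\circ y=1/y'$. Then
\begin{equation}\label{eq:quantile}
j'(s)=n-\frac\gamma2-\frac{e^{2y(s)}}{2\nu}-\gamma\int_0^1k\bigl(y(s)-y(s')\bigr)\,\d s' .
\end{equation}
We have $j'\in L^2(0,1)$ and $j(0+)=j(1-)=0$, so $j(s)\le C\sqrt{s(1-s)}$. Since $e^{|y|}$ is integrable and $y$ is monotone, $|y(s)|\le C+|\log(s(1-s))|$.

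Let $\tilde y,\tilde\jmath$ correspond to a second profile. Subtract the two equations \eqref{eq:quantile}, multiply by $y-\tilde y$, and integrate. By the bounds above there are no boundary terms, and the left side becomes
$$
-\int_0^1(j-\tilde\jmath)\Bigl(\frac1j-\frac1{\tilde\jmath}\Bigr)\d s\ge0 .
$$
Write $z=y(s)-y(s')$ and $\tilde z=\tilde y(s)-\tilde y(s')$. As $k$ is odd, the right side equals
$$
-\frac1{2\nu}\int_0^1(e^{2y}-e^{2\tilde y})(y-\tilde y)\,\d s-\frac\gamma2\iint\bigl(k(z)-k(\tilde z)\bigr)(z-\tilde z)\,\d s\,\d s' .
$$
By Lemma \ref{lem:k}, this is negative unless $y=\tilde y$. So the two profiles coincide, and Proposition \ref{pro:profile} is proved. \hfill$\Box$

\appendix

\section{Regularity}\label{app}

We recall how the regularity used above follows from classical control theory \cite{FS} and interior parabolic estimates \cite{A,LSU}.

\medskip\noindent
\emph{The value function.} Let $f$ be continuous, uniformly Lipschitz in $x$, and such that $f(t,0)=0$. Using the same control from two starting points gives $|\nabla u|\le\|\nabla f\|_\infty/\beta$. The function $u$ is a classical solution of \eqref{eq:HJB}, and $w=\nabla u$ is a bounded solution of
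$$
\partial_tw+\nu\Delta w-Dw\,w=\beta w-\nabla f .
$$
Interior $W^{2,q}$ estimates on unit cylinders show that $Dw$ is bounded and H\"older continuous on $[0,\infty)\times\R^n$, with bounds that depend on $f$ only through $\|\nabla f\|_\infty$. The It\^o--Krylov formula gives \eqref{eq:BSDE}. The cost of a control $\alpha$ exceeds the optimal cost by $\frac12\E\int_0^\infty e^{-\beta t}|\alpha_t+\nabla u(t,X_t)|^2\d t$, which identifies the optimal control.

\medskip\noindent
\emph{Stability.} Suppose that $f^k\to f$ pointwise with a common Lipschitz constant. The optimal controls have a common bound, so $u^k\to u$ pointwise by dominated convergence. The common bound on $D^2u^k$ then gives $\nabla u^k\to\nabla u$.

\medskip\noindent
\emph{Solutions.} A solution satisfies $\partial_tm=\nu\Delta m-\dv(bm)$ with $m$ and $b$ bounded. Hence it is uniformly H\"older continuous for $t\ge t_0>0$. The formula
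$$
D^j\nabla f=\nabla K_1*D^jm+D^j\nabla K_2*m
$$
shows that $\nabla f$ has at least the spatial H\"older regularity of $m$. So do $w$ and $b$, by Schauder estimates. The equation for $m$ then gains one derivative. By induction, all spatial derivatives of $m,\nabla f,w$ are bounded for $t\ge t_0$, and the equations bound their time derivatives. This argument uses no moments and applies to stationary states as well.

Interior estimates also bound each derivative of $m$ at $(t,x)$ by a constant times the integral of $m$ over a fixed backward cylinder around $(t,x)$. These derivatives are therefore integrable against $1+|x|^2$. Since $m\ge0$, we have $|\nabla m(x)|^2\le Cm(x)\sup_{B(x,1)}(m+|D^2m|)$, so $I(m_t)$ is finite. Finally, Aronson's lower bound gives $m>0$ and $|\log m|\le C(1+|x|^2)$, locally uniformly in $t>0$. These facts justify the differentiations and integrations by parts in Section \ref{sec:proof}.

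{\small
\begin{thebibliography}{99}

\bibitem{A} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.

\bibitem{BC} M.~Bardi and P.~Cardaliaguet. Convergence of some mean field games systems to aggregation and flocking models. \emph{Nonlinear Anal.}, 204:112199, 2021.

\bibitem{Be} W.~Beckner. Sharp Sobolev inequalities on the sphere and the Moser--Trudinger inequality. \emph{Ann. of Math.}, 138:213--242, 1993.

\bibitem{BeC} C.~Bernardini and A.~Cesaroni. Ergodic mean-field games with aggregation of Choquard-type. \emph{J. Differential Equations}, 364:296--335, 2023.

\bibitem{BKLN} P.~Biler, G.~Karch, P.~Lauren\c{c}ot, and T.~Nadzieja. The $8\pi$-problem for radially symmetric solutions of a chemotaxis model in the plane. \emph{Math. Methods Appl. Sci.}, 29:1563--1583, 2006.

\bibitem{BCM} A.~Blanchet, J.~A. Carrillo, and N.~Masmoudi. Infinite time aggregation for the critical Patlak--Keller--Segel model in $\R^2$. \emph{Comm. Pure Appl. Math.}, 61:1449--1481, 2008.

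\bibitem{BDP} A.~Blanchet, J.~Dolbeault, and B.~Perthame. Two-dimensional Keller--Segel model: optimal critical mass and qualitative properties of the solutions. \emph{Electron. J. Differential Equations}, no.~44, 2006.

\bibitem{CaCa} V.~Calvez and J.~A. Carrillo. Refined asymptotics for the subcritical Keller--Segel system and related functional inequalities. \emph{Proc. Amer. Math. Soc.}, 140:3515--3530, 2012.

\bibitem{CPS} V.~Calvez, B.~Perthame, and M.~Sharifi Tabar. Modified Keller--Segel system and critical mass for the log interaction kernel. \emph{Contemp. Math.}, 429:45--62, 2007.

\bibitem{CL} E.~Carlen and M.~Loss. Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$. \emph{Geom. Funct. Anal.}, 2:90--104, 1992.

\bibitem{CCS} R.~Carmona, Q.~Cormier, and H.~M. Soner. Synchronization in a Kuramoto mean field game. \emph{Comm. Partial Differential Equations}, 48:1214--1244, 2023.

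\bibitem{CDP} J.~A. Carrillo, M.~G. Delgadino, and F.~S. Patacchini. Existence of ground states for aggregation-diffusion equations. \emph{Anal. Appl.}, 17:393--423, 2019.

\bibitem{CGYZ} J.~A. Carrillo, D.~G\'omez-Castro, Y.~Yao, and C.~Zeng. Asymptotic simplification of aggregation-diffusion equations towards the heat kernel. \emph{Arch. Ration. Mech. Anal.}, 247:11, 2023.

\bibitem{CC} A.~Cesaroni and M.~Cirant. Concentration of ground states in stationary mean-field games systems. \emph{Anal. PDE}, 12:737--787, 2019.

\bibitem{CLO} W.~Chen, C.~Li, and B.~Ou. Classification of solutions for an integral equation. \emph{Comm. Pure Appl. Math.}, 59:330--343, 2006.

\bibitem{FS} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, second edition, 2006.

\bibitem{H} F.~H\"ofer. Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639, 2026.

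\bibitem{HS} F.~H\"ofer and H.~M. Soner. Optimal control and potential games in the mean field. arXiv:2408.00733, 2024.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{Mc} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179, 1997.

\bibitem{M} S.~Munoz. Self-similar intermediate asymptotics for first-order mean field games. arXiv:2404.02623, 2024.

\bibitem{RSSS} R.~Rossi, G.~Savar\'e, A.~Segatti, and U.~Stefanelli. Weighted energy-dissipation principle for gradient flows in metric spaces. \emph{J. Math. Pures Appl.}, 127:1--66, 2019.

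\end{thebibliography}}
\end{document}
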